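# THE VECTOR COSTS FOR WHICH INCREMENTAL OPTIMIZATION IS TOTAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(q)=\int_X e(x,q(x))\,d\mu$ and $C(q)=\int_X c(x,q(x))\,d\mu$, where $\mu$ is $\sigma$-finite and nonatomic, the data are Borel, and $c$ has $k$ components. Stone proved that incrementally optimal sequences are totally optimal for one increasing cost, and gave a counterexample with two. We determine all $c$ for which his conclusion holds for every $e$. The condition is that the prices which multipliers assign to the directions of cost increments be closed under pointwise minimum. For equality constraints this means that the directions are linearly independent. For inequality constraints, if $c$ is increasing and the range of $C$ has interior, it means that they are the columns of a Leontief inverse $(I-P)^{-1}$. For increasing, continuous, coercive $c$ we also determine when every increasing, right-continuous, integrably bounded $e$ has a uniformly optimal schedule along every ray of budgets. This happens exactly when any two resources are consumed in at most two proportions. For costs with finitely many directions, one at each $x$, a single ray is decided by a series-parallel criterion.

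**1. Introduction.** This paper determines the systems of cost constraints under which every separable functional can be optimized one increment at a time without loss. It also determines those under which uniformly optimal schedules exist.

The question comes from search theory. Koopman [12] noticed that, under the exponential detection law, an optimal allocation of effort followed by an optimal supplement is optimal for the combined effort. Stone [14], [15] showed that the detection law plays no part: on a nonatomic space with one increasing cost, the same holds for any effectiveness function $e$. In [15] he also constructed a schedule that is optimal at all budgets at once. For more general costs the evidence of [15] is negative. Its Example 3.2 has one nonmonotone cost and its Example 3.3 has two linear costs, and in both incremental optimization fails.

These examples choose $e$ and $c$ together. In practice $c$ describes the searcher's equipment and stays fixed, while $e$ changes with the target. We therefore ask: *for which vector costs $c$ do Stone's two theorems hold for every $e$?*

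The answers are stated in terms of the set $D$ of directions of the increments $c(x,y')-c(x,y)$, $y<y'$. Theorem 3.1 shows that incremental optimality always implies total optimality if and only if the functions $d\mapsto\lambda\cdot d$ on $D$, with $\lambda$ ranging over the multipliers, are closed under minimum. This accounts for both of Stone's examples and removes the interior point hypothesis from his theorem. For inequality constraints with $c$ increasing and the range of $C$ full-dimensional, the admissible costs are exactly those of an input-output economy (Corollary 3.3). For nonnegative linear costs, every failure can be exhibited with Koopman's own law (Corollary 3.4). Thus strict concavity of $e$, a possibility left open in [15], does not help. Theorem 3.6 treats infinitely many linear constraints and concave $e$.

Section 4 concerns budgets $tb$, $t>0$, under regularity assumptions like those of [15]. Theorem 4.3 treats one ray, for costs of the finite type defined in §2. Theorem 4.4 shows that existence along all rays can be decided two constraints at a time.

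The closest earlier results known to us concern networks. Bein, Brucker and Tamir [1] proved that greedy augmentation solves all minimum cost flow problems on an acyclic two-terminal network exactly when it is series-parallel. Cominetti, Dose and Scarsini [6], [7] prove that equilibrium loads can be chosen to increase with demand in such networks and in related congestion games. In Theorem 4.3 the matrix is an arbitrary nonnegative one, and the network is part of the conclusion. Quah [13] gives order conditions on constraint sets under which maximizers increase. Ben Eliezer and Nisan [2] give approximation guarantees for myopic packing with several resources.

Several ingredients are borrowed. The link between closure under minimum and the matrices $(I-P)^{-1}$ belongs to the finite potential theory of Choquet and Deny [5]; see also Cottle and Veinott [8]. The splitting step in Theorem 3.1 is modeled on the decomposition theorem of Cartier, Fell and Meyer [4]. Lemma 4.1 uses conformal decomposition in the manner of Granot and Veinott [10].

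**2. Definitions and assumptions.** Let $X$ be a Borel subset of a complete separable metric space, with a $\sigma$-finite nonatomic Borel measure $\mu$. Null sets are discarded without comment. Let $Y(x)$ be sets of extended reals such that $\Omega=\{(x,y):y\in Y(x)\}$ is Borel, and let $c:\Omega\to\mathbb R^k$ be Borel. Vectors are ordered componentwise, and "increasing" is meant in the weak sense.

An *allocation* is a Borel function $q$ with $q(x)\in Y(x)$ and $c(\cdot,q(\cdot))$ integrable. We assume that there is one, $q^0$. We write $c(q)$ for $c(\cdot,q(\cdot))$. An *effectiveness function* is a real Borel function $e$ on $\Omega$. Once $e$ is given, only allocations with $e(\cdot,q(\cdot))$ integrable are considered.

We treat two cases together.

- In the *equality case*, $a\preceq b$ means $a=b$, and $\Lambda=\mathbb R^k$.
- In the *inequality case*, $c(x,\cdot)$ is assumed increasing, $a\preceq b$ means $a\le b$, and $\Lambda=\mathbb R^k_+$.

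An allocation $q$ is *optimal* if $E(p)\le E(q)$ whenever $C(p)\preceq C(q)$. A sequence $q_1\le q_2\le\cdots$ is *incrementally optimal* if $q_1$ is optimal and, for $n\ge2$,
$$E(p)\le E(q_n)\quad\text{whenever } p\ge q_{n-1}\text{ and } C(p)\preceq C(q_n).$$
It is *totally optimal* if each $q_n$ is optimal. These are the notions of [15], called "strong" there in the inequality case. Note that the budget at stage $n$ is the cost actually incurred. We say that $c$ has *Koopman's property* if, for every $e$, every incrementally optimal sequence is totally optimal.

An *increment at $x$* is a vector $c(x,y')-c(x,y)$ with $y<y'$. The direction of $a\ne0$ is $a/|a|$. Let $D$ be the set of unit vectors $d$ such that, for every neighborhood $U$ of $d$, the $x$ having an increment with direction in $U$ form a set of positive measure. These sets are analytic, hence measurable. The complement of $D$ is covered by countably many $U$ for which the set is null. So we may assume that *every increment is a nonnegative multiple of an element of $D$*. We exclude the trivial case $D=\emptyset$ and put $L=\operatorname{span}D$.

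Lyapunov's theorem states that $\{\int_W g\,d\mu: W\text{ Borel}\}$ is compact and convex for integrable $g:X\to\mathbb R^n$. Hence any convex combination of the values of $(E,C)$ at two allocations is attained by splicing them. Also, any set can be shrunk so that finitely many given integrals over it are all multiplied by a prescribed factor in $[0,1]$.

LEMMA 2.1. *Let $d^1,\dots,d^n\in D$, with repetitions allowed, and let $\varepsilon>0$. There are disjoint sets $Z_1,\dots,Z_n$ of positive measure and allocations $u\le v$ such that, on $Z_r$, the function $\Delta=c(v)-c(u)$ is nonzero and has direction within $\varepsilon$ of $d^r$. The affine hull of the range of $C$ is $C(q^0)+L$.*

*Proof.* The triples $(x,y,y')$ whose increment has direction within $\varepsilon$ of $d^r$ form a Borel set, and its projection on $X$ has positive measure. By the Jankov–von Neumann theorem [11, 18.1] it has a measurable section, which is Borel off a null set. Restrict the section to a set of finite positive measure on which $c(x,y)$ and $c(x,y')$ are bounded. As $\mu$ is nonatomic, these $n$ sets have disjoint subsets $Z_r$ of positive measure. The sections define $u$ and $v$ there. Elsewhere put $u=v=q^0$.

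Every difference $C(p)-C(q)$ lies in $L$. The vectors $\int_{Z_r}\Delta$ are such differences, and they span $L$ if the $d^r$ do and $\varepsilon$ is small. ∎

We say that $c$ is of *finite type* with matrix $A=(a^1,\dots,a^m)$ if the directions of the columns list $D$ without repetition, and $X$ has a Borel partition $X_1,\dots,X_m$ such that
$$c(x,y)=c(x,q^0(x))+h(x,y)\,a^r\qquad(x\in X_r),$$
where $h$ is real-valued and increasing in $y$. The columns may be reordered and multiplied by positive numbers.

LEMMA 2.2. *If $D$ is linearly independent, then $c$ is of finite type.*

*Proof.* Take two nonzero increments at $x$, and consider the increment over an interval containing both of theirs. It is a multiple of a single $d\in D$. It is also the sum of either given increment and a nonnegative combination of $D$. By independence, both given increments have direction $d$. Partition $X$ according to this direction, placing anywhere the points at which $c(x,\cdot)$ is constant. ∎

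**3. Incremental optimization with several constraints.**

THEOREM 3.1. *In either case, $c$ has Koopman's property if and only if*

(M) *for all $\lambda^1,\lambda^2\in\Lambda$ there is $\lambda\in\Lambda$ such that $\lambda\cdot d=\min(\lambda^1\cdot d,\lambda^2\cdot d)$ for all $d\in D$.*

*If* (M) *fails, there is a counterexample with every $C(q_n)$ in the relative interior of the range of $C$.*

*Proof.* Assume (M) and let $(q_n)$ be incrementally optimal. Suppose inductively that $q=q_{n-1}$ is optimal, and let $C(p)\preceq C(q_n)$. Put
$$\Delta=c(p\vee q)-c(q)=c(p)-c(p\wedge q),\qquad V_1=c(q)-c(p\wedge q),\qquad V_2=c(q_n)-c(q).$$
The values of these functions are increments or zero, and $\int\Delta\preceq\int V_1+\int V_2$. We claim that some Borel set $W$ satisfies
$$\int_W\Delta\preceq\int V_1,\qquad \int_{X\setminus W}\Delta\preceq\int V_2. \tag{3.1}$$
The pairs of left sides form a compact convex set. If the claim fails, separation gives $\lambda^1,\lambda^2\in\Lambda$ such that, for all $W$,
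$$\int_W\lambda^1\cdot\Delta+\int_{X\setminus W}\lambda^2\cdot\Delta>\int\lambda^1\cdot V_1+\int\lambda^2\cdot V_2 .$$
Take $W=\{\lambda^1\cdot\Delta\le\lambda^2\cdot\Delta\}$ and take $\lambda$ from (M). The left side equals $\lambda\cdot\int\Delta$. The right side is at least $\lambda\cdot\int(V_1+V_2)\ge\lambda\cdot\int\Delta$. This contradiction proves (3.1).

Let $(p^1,p^2)$ equal $(p,q)$ on $W$ and $(p\wedge q,p\vee q)$ off $W$. Then $p^2\ge q$, and (3.1) says that $C(p^1)\preceq C(q)$ and $C(p^2)\preceq C(q_n)$. Hence
$$E(p)+E(q)=E(p^1)+E(p^2)\le E(q)+E(q_n),$$
so $q_n$ is optimal.

Now suppose that (M) fails for $\lambda^1,\lambda^2$, and put $\varphi(a)=\min(\lambda^1\cdot a,\lambda^2\cdot a)$. Apply Farkas' lemma to the span of the vectors $(d,\varphi(d))$, $d\in D$. It gives $d^1,\dots,d^n\in D$ and reals $\nu_r$ with
$$\textstyle\sum\nu_rd^r\preceq0,\qquad\sum\nu_r\varphi(d^r)>0 .$$
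Allowing zero coefficients, we may assume that the $d^r$ span $L$. Take $Z_r,u,v,\Delta$ from Lemma 2.1, and set
$$\tilde d^r=\int_{Z_r}\Delta\Big/\int_{Z_r}|\Delta|\in L,\qquad\tilde\varphi_r=\int_{Z_r}\varphi(\Delta)\Big/\int_{Z_r}|\Delta| .$$
These tend to $d^r$ and $\varphi(d^r)$ as $\varepsilon\to0$. Since the $d^r$ span $L$, for small $\varepsilon$ there are $\tilde\nu_r$ near $\nu_r$ with $\sum\tilde\nu_r\tilde d^r=\sum\nu_rd^r$ and $\sum\tilde\nu_r\tilde\varphi_r>0$. For a small $\delta>0$, choose in each $Z_r$ a subset with the same two ratios on which $|\Delta|$ has integral $\delta|\tilde\nu_r|$. Let $Z^+$ and $Z^-$ be the unions of the subsets with $\tilde\nu_r>0$ and $\tilde\nu_r<0$. Then
$$\int_{Z^+}\Delta\preceq\int_{Z^-}\Delta,\qquad\int_{Z^+}\varphi(\Delta)>\int_{Z^-}\varphi(\Delta). \tag{3.2}$$

Define
$$e(x,y)=\begin{cases}\varphi\big(c(x,y)-c(x,u(x))\big),&y\le v(x),\\ \varphi(\Delta(x))+\min\{0,\varphi\big(c(x,y)-c(x,v(x))\big)\},&y>v(x),\end{cases}$$
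and let $l_i(x,y)=e(x,y)-\lambda^i\cdot(c(x,y)-c(x,u(x)))$. Then $l_i\le0$, $l_i(x,u(x))=0$, and $l_i(x,y)\le l_i(x,v(x))$ for $y\ge v(x)$.

Let $q_1=v$ on $Z^-\cap\{\lambda^1\cdot\Delta\le\lambda^2\cdot\Delta\}$, let $q_2=v$ on $Z^-$, and let $p=v$ on $Z^+$. Let each equal $u$ elsewhere. Then $l_1(x,q_1(x))=0$. At each $x$, either $q_1(x)=q_2(x)=v(x)$ or $l_2(x,q_2(x))=0$. So $q_1(x)$ maximizes $l_1(x,\cdot)$, and $q_2(x)$ maximizes $l_2(x,\cdot)$ over $y\ge q_1(x)$. Integration shows that $(q_1,q_2,q_2,\dots)$ is incrementally optimal. But (3.2) gives $C(p)\preceq C(q_2)$ and $E(p)>E(q_2)$.

For the last assertion, list each $d^r$ twice more when applying Lemma 2.1. Before defining $e$, replace $v$ by $u$ on the first extra set and $u$ by $v$ on the second. Switching $q_n$ to the discarded value on an extra set changes its cost by a positive multiple of a vector of $L$ near $d^r$ or near $-d^r$. For small $\varepsilon$ these vectors positively span $L$. The assertion follows because the range of $C$ is convex. ∎

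COROLLARY 3.2. *In the equality case, $c$ has Koopman's property if and only if $D$ is linearly independent. In the inequality case independence is necessary.*

*Proof.* If $D$ is independent, every function on $D$ has the form $\lambda\cdot d$, so (M) holds for $\Lambda=\mathbb R^k$. Conversely, assume (M) for $\Lambda=\mathbb R^k$, and let $d^0,\dots,d^n\in D$ be distinct. The positive part of $\min_{r\ge1}(d^0-d^r)\cdot d$ agrees on $D$ with a linear function. It is positive at $d^0$ and zero at $d^1,\dots,d^n$, so $d^0$ is not in their span. Finally, (M) for $\mathbb R^k_+$ implies (M) for $\mathbb R^k$: add the same large vector to $\lambda^1$ and $\lambda^2$. ∎

For $k=1$ this is a converse to Stone's theorem. In the equality case, $c(x,\cdot)$ must be increasing for almost all $x$ or decreasing for almost all $x$.

COROLLARY 3.3. *In the inequality case, suppose that the range of $C$ has an interior point. Then $c$ has Koopman's property if and only if it is of finite type with matrix $(I-P)^{-1}$, where $P\ge0$ is a $k\times k$ matrix of spectral radius less than $1$.*

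*Proof.* By Lemmas 2.1 and 2.2 and Corollary 3.2, we may assume that $c$ is of finite type with $A\ge0$ square and invertible. Condition (M) says that
$$\Gamma=\{A^T\lambda:\lambda\ge0\}=\{\pi:\beta\cdot\pi\ge0\text{ for each column }\beta\text{ of }A^{-1}\}$$
is closed under componentwise minimum. This holds if no column of $A^{-1}$ has two positive entries, since each defining inequality is then preserved by minima. In particular it holds if $A^{-1}=I-P$.

Conversely, assume (M), and suppose that the $j$th column has $\beta_r,\beta_s>0$ with $r\neq s$. Let $\pi=A^T\lambda$, where $\lambda_j=0$ and the other entries are $1$. Let $w$ have entries $1/\beta_r$ and $-1/\beta_s$ in places $r$ and $s$, and zeros elsewhere. For small $\varepsilon>0$ both vectors $\pi\pm\varepsilon w$ lie in $\Gamma$. Their minimum has inner product $-2\varepsilon$ with $\beta$, a contradiction.

So each column of $A^{-1}$ has at most one positive entry. Each row has at least one, because $A^{-1}A=I$. After reordering and rescaling the columns of $A$, we have $A^{-1}=I-P$ with $P\ge0$. The positive vector $\xi=A\mathbf 1$ satisfies $P\xi=\xi-\mathbf 1$, so $P$ has spectral radius less than $1$. ∎

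In words, effort in $X_r$ draws directly on resource $r$ alone. Each unit of resource $j$ requires $P_{ij}$ units of resource $i$, and $c$ records the gross requirements.

COROLLARY 3.4. *Let $Y(x)=[0,\infty)$ and $c(x,y)=a(x)y$, with $a(x)\ge0$ and $a(x)\ne0$. In either case, if* (M) *fails, the counterexample of Theorem 3.1 may be taken with $e(x,y)=f(x)(1-\exp(-y))$, where $f$ is a positive probability density.*

*Proof.* The direction at $x$ does not depend on the increment. So (3.2) can be obtained with $u=0$, $v=1$ and $\Delta=a$ on $Z=\bigcup Z_r$. Add the same positive multiple of $\mathbf 1$ to $\lambda^1$ and $\lambda^2$, small in the inequality case and large in the equality case. This preserves (3.2) and makes both vectors strictly positive.

Let $f=2\lambda^1\cdot a$ on $Z$. Off $Z$, let $f$ be integrable with $0<f\le\varphi(a)$. Put
$$q_1=\log^+\frac f{\lambda^1\cdot a},\qquad q_2=\log^+\frac f{\varphi(a)}=\max\Big(q_1,\log^+\frac f{\lambda^2\cdot a}\Big).$$
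Both are bounded, vanish off $Z$, and are at least $\log2$ on $Z$. Their costs are therefore relatively interior. They maximize $e-\lambda^1\cdot c$ over $y\ge0$ and $e-\lambda^2\cdot c$ over $y\ge q_1$, respectively, so $(q_1,q_2,q_2,\dots)$ is incrementally optimal.

On $Z$, the derivative of $e(x,\cdot)$ at $q_2(x)$ is $\varphi(a(x))$. By (3.2), the allocation $q_2+\varepsilon(1_{Z^+}-1_{Z^-})$ shows, for small $\varepsilon>0$, that $q_2$ is not optimal. Finally, normalize $f$. ∎

*Example* 3.5. Consider costs of finite type with matrices
$$A_1=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}3&1&1\\1&3&1\\1&1&3\end{pmatrix}.$$
Each column of $A_1^{-1}$ has two positive entries, so $A_1$ gives Koopman's property in the equality case only. The off-diagonal entries of $A_2^{-1}$ are $-\frac1{10}$, so $A_2$ gives it in both cases. Deleting any row of $A_2$ leaves three directions in the plane. Thus removing a constraint can destroy the property.

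With infinitely many constraints the criterion persists, and it admits a continuum of directions.

THEOREM 3.6. *Let $Y(x)=[0,1]$, and impose inequality constraints on an arbitrary family of costs $c_j(x,y)=a_j(x)y$, with $a_j\ge0$ integrable. Let $\Gamma$ be the closed convex cone in $L^1(\mu)$ generated by the $a_j$. Incrementally optimal sequences are totally optimal for every integrably bounded $e$ that is concave in $y$ if and only if $\Gamma$ is closed under minimum.*

*Proof.* Note that $C(p)\le C(q)$ if and only if $\int\pi(p-q)\le0$ for all $\pi\in\Gamma$.

Suppose that $\Gamma$ is closed under minimum. With $p,q,q_n$ as in Theorem 3.1, put $\Delta=(p-q)^+$, $V_1=(q-p)^+$ and $V_2=q_n-q$. We seek $\theta:X\to[0,1]$ such that, for all $j$,
$$\int a_j\theta\Delta\le\int a_jV_1,\qquad\int a_j(1-\theta)\Delta\le\int a_jV_2 .$$
By weak* compactness it is enough to treat finitely many $j$. If these admit no $\theta$, separation gives $\pi_1,\pi_2\in\Gamma$ with $\int(\pi_1\wedge\pi_2)\Delta>\int\pi_1V_1+\int\pi_2V_2$. This contradicts $\int(\pi_1\wedge\pi_2)(p-q_n)\le0$.

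The allocations $p^1=p\wedge q+\theta\Delta$ and $p^2=q+(1-\theta)\Delta$ lie between $p$ and $q$ and have sum $p+q$. By concavity, $E(p)+E(q)\le E(p^1)+E(p^2)\le E(q)+E(q_n)$.

Conversely, let $\pi_1,\pi_2\in\Gamma$ and $\varphi=\pi_1\wedge\pi_2\notin\Gamma$. The Hahn–Banach theorem gives $g$ with $|g|\le\frac12$, $\int a_jg\le0$ for all $j$, and $\int\varphi g>0$. Take $e(x,y)=\varphi(x)y$, $q_1=\frac12 1_{\{\pi_1\le\pi_2\}}$ and $q_2=\frac12$. Then $q_1$ maximizes $(\varphi-\pi_1)y$, and $q_2$ maximizes $(\varphi-\pi_2)y$ over $y\ge q_1$. So $(q_1,q_2,q_2,\dots)$ is incrementally optimal, while $q_2+g$ improves on $q_2$. ∎

*Example* 3.7. In this setting, any two costs $a_1y$ and $a_2y$ are repaired by adding the costs $\min(ta_1,a_2)y$, $t>0$. The cone generated consists of the functions $\psi(a_1,a_2)$ with $\psi$ nonnegative, concave, homogeneous and piecewise linear on the quadrant. This cone and its closure are closed under minimum.

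In Example 3.3 of [15], the ratio $a_2/a_1$ takes only the values $\frac12,\frac98,2,4$, so $t=\frac98$ and $t=2$ already generate the cone together with $a_1$ and $a_2$. By Theorem 3.1, these two added constraints give that example Koopman's property. By Corollary 3.2, one added constraint cannot.

**4. Existence of uniformly optimal schedules.** In this section $Y(x)$ is a closed subset of $[0,\infty)$ containing $0$, and $q^0=0$. The function $c(x,\cdot)$ is continuous and increasing, with $c(x,0)=0$. It is also *coercive*: $|c(x,y)|\to\infty$ as $y\to\infty$ in $Y(x)$. Call $e$ *regular* if $e(x,\cdot)$ is increasing and right-continuous and $|e|$ is bounded by an integrable function of $x$.

Let $b\in\mathbb R^k$ have positive entries. A *uniformly optimal schedule along $b$* is a Borel function $\eta(x,t)$, increasing in $t>0$, such that $\eta(\cdot,t)$ maximizes $E$ subject to $C\le tb$. Call $b$ *uniform* if such a schedule exists for every regular $e$.

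We use Theorem 4.3 of [15] in the following form: *if $k=1$ and $e$ is regular, there is a Borel function $\eta(x,z)$, increasing in $z\ge0$, such that $\eta(\cdot,z)$ maximizes $E$ subject to $C\le z$.* To obtain this form, adjoin $\infty$ at infinite cost to each unbounded $Y(x)$. If Stone's terminal allocation $V$ has finite cost, continue his schedule by $V$.

Let $A\ge0$ be a $k\times m$ matrix with no zero column, and let $\Pi=\{z\ge0:Az\le b\}$. For $z\in\Pi$, let $J$ be the set of rows with $(Az)_j=b_j$, let $S$ be the support of $z$, and put
$$G(z)=\{v\in\mathbb R^S:A_{JS}v=b_J\}.$$
This is the affine hull of the smallest face of $\Pi$ containing $z$. A point of $G(z)$ is *basic* if the columns of $A_{JS}$ in its support are independent, or equivalently if its support is minimal. Consider the condition

(B) *for every $z\in\Pi$, all basic points of $G(z)$ are nonnegative.*

LEMMA 4.1. *Assume* (B), *and let $F_1,\dots,F_m$ be continuous and concave on $[0,\infty)$. There is an increasing function $z(t)$, $t>0$, such that $z(t)$ maximizes $F(z)=\sum F_r(z_r)$ over $t\Pi$.*

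*Proof.* First let the $F_r$ be strictly concave. Then $z(t)$ is unique and continuous in $t$. Call the pair $(J,S)$ belonging to $z(t)/t$ the type of $t$.

Let $s<t$ have the same type, and put $w=z(t)-z(s)$. Let $Q$ be the cone of $v\in\mathbb R^S$ such that each nonzero $v_r$ has the sign of $w_r$. Suppose that $0\ne v\in Q$ and $A_{JS}v=0$. For small $\varepsilon>0$ we have $z(s)+\varepsilon v\in s\Pi$ and $z(t)-\varepsilon v\in t\Pi$. By strict concavity, the values of $F$ at these points have sum greater than $F(z(s))+F(z(t))$, which is impossible.

Hence the polyhedron $\{v\in Q:A_{JS}v=b_J\}$ is bounded. Its vertices are basic, and it contains $w/(t-s)$. By (B), $w\ge0$.

Now suppose that $z_r(s)>z_r(t)$ for some $s<t$. For each intermediate level, take the first time after $s$ at which $z_r$ reaches it. Along these infinitely many times $z_r$ strictly decreases. Two of them have the same type, a contradiction.

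In general, apply this result to $F(z)-\varepsilon|z|^2$. As $\varepsilon\downarrow0$, its maximizer over $t\Pi$ converges to the maximizer of $F$ of least norm. ∎

A *series-parallel network* is obtained from one edge, directed from a source to a sink, by repeatedly subdividing or doubling edges. Its *flow space* consists of the real edge vectors, of either sign, that obey conservation and carry net flow $1$. Call $z\in\Pi$ *saturated* if $z\ne0$ and each column in $S$ has a positive entry in a row of $J$.

LEMMA 4.2. *Let $z$ be saturated. All basic points of $G(z)$ are nonnegative if and only if $G(z)$ is the flow space of a series-parallel network, up to a positive rescaling of coordinates.*

*Proof.* The flows of minimal support are the signed paths from source to sink. In a series-parallel network such paths traverse each of their edges forward. This proves sufficiency.

For necessity we use induction on $|S|$, over all systems with nonnegative nonzero columns and a positive solution. If $G=G(z)$ is a point, take a path as the network. Otherwise, the basic points are the vertices of the arrangement that the coordinate hyperplanes cut on $G$. The positive part of $G$ is a bounded region of this arrangement. It is the only one, because every bounded region lies in the convex hull of the vertices.

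Let $N$ be the matroid of the linear forms $v_r$ ($r\in S$) and $\tau$ on the space $\{(v,\tau):A_{JS}v=\tau b_J\}$. By Zaslavsky's theorem [16], the number of bounded regions is the beta invariant of $N$. By Brylawski's theorem [3], a matroid on at least two elements with beta invariant $1$ arises from a two-element circuit by series and parallel extensions. Such a matroid on at least three elements has a two-element circuit or cocircuit avoiding any given element. This follows by induction on the extensions; see also [9]. Choose such a pair $\{r,s\}$ avoiding $\tau$.

If it is a circuit, then $v_s=\alpha v_r$ on $G$, and $\alpha>0$ because there is a positive solution. Add $\alpha$ times column $s$ to column $r$ and delete column $s$. If it is a cocircuit, columns $r$ and $s$ are proportional, necessarily with a positive factor. Delete column $s$.

In both cases the smaller system has a positive solution, and its basic points come from basic points of $G$. By induction its solution set is a rescaled series-parallel flow space. We recover $G$ by subdividing edge $r$ in the first case and doubling it in the second. ∎

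THEOREM 4.3. *Under the assumptions of this section, let $c$ be of finite type with matrix $A$. The following are equivalent:*

(i) *$b$ is uniform;*

(ii) (B) *holds;*

(iii) *for each saturated $z\in\Pi$, $G(z)$ is a positively rescaled flow space of a series-parallel network.*

*Proof.* If $J=\emptyset$, the only basic point is $0$. Otherwise, set to zero the coordinates of $z$ whose columns vanish on $J$. This gives a saturated point with the same $J$ and the same basic points. So Lemma 4.2 shows that (ii) and (iii) are equivalent.

Put $H_r(q)=\int_{X_r}h(x,q(x))\,d\mu$, so that $C=AH$. Assume (B) and let $e$ be regular. Let $\eta_r$ be Stone's schedule on $X_r$ for the cost $h$, and let $F_r(z)$ be the effectiveness of $\eta_r(\cdot,z)$. Then $F_r$ is increasing, and it is concave by Lyapunov's theorem. As $z\downarrow0$, the allocations $\eta_r(\cdot,z)$ decrease to one of cost zero. By right-continuity and dominated convergence, its effectiveness is $F_r(0+)$. So $F_r$ is continuous.

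Take $z(t)$ from Lemma 4.1, and put $\eta(x,t)=\eta_r(x,z_r(t))$ on $X_r$. Since $E(q)\le F(H(q))$ for every $q$, this schedule is uniformly optimal along $b$.

Conversely, let $v$ be a basic point of $G(z)$ with support $R$ and a negative entry. Put $\pi_r=\sum_{j\in J}A_{jr}$. For a small $\delta>0$, Lemma 2.1 and Lyapunov's theorem give an allocation $u$ with $H(u)=M$, where $M_r=2\delta z_r$ for $r\in R$ and $M_r=\delta z_r$ otherwise. On $X_r$ let
$$e(x,y)=\kappa_r\,h(x,\min(y,u(x))),$$
where $\kappa_r=\pi_r$ for $r\in R$ and $\kappa_r=2\pi_r$ otherwise. This $e$ is regular. If $C(q)\le tb$ and $\zeta=H(q)$, then
$$E(q)\le\sum_r\kappa_r\min(\zeta_r,M_r)\le\pi\cdot\zeta+\sum_{r\notin R}\pi_rM_r\le t\sum_{j\in J}b_j+\sum_{r\notin R}\pi_rM_r .$$
For $t$ near $\delta$, a splice of $u$ and $0$ with $\zeta=\delta z+(t-\delta)v$ is feasible and gives equality. So every maximizer has $(A\zeta)_J=tb_J$, and has $\zeta_r=M_r$ whenever $r\notin R$ and $\pi_r>0$. Columns with $\pi_r=0$ vanish on $J$, and the columns of $A_{JR}$ are independent. Hence $\zeta_r=\delta z_r+(t-\delta)v_r$ for $r\in R$. One of these coordinates strictly decreases in $t$, so no uniformly optimal schedule exists. ∎

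The last theorem does not assume finite type.

THEOREM 4.4. *Under the assumptions of this section, the following are equivalent:*

(i) *every positive $b$ is uniform;*

(ii) *for all $i\ne j$, the ratio $d_i:d_j$ takes at most two values on $\{d\in D:(d_i,d_j)\ne0\}$;*

(iii) *for every set $J$ of constraints, the nonzero vectors $d_J$, $d\in D$, lie on linearly independent rays.*

*If the range of $C$ has an interior point, they are also equivalent to:*

(iv) *$c$ is of finite type with matrix $(I-P)^{-1}$, where $P\ge0$ has spectral radius less than $1$ and at most one nonzero entry in each column.*

*Proof.* (i)⇒(ii). Write $\bar a=(a_i,a_j)$, $\lambda\cdot a=a_i+a_j$ and $\sigma(a)=a_j/(a_i+a_j)$. Suppose that $d^1,d^2,d^3\in D$ satisfy $\sigma(d^1)<\sigma(d^2)<\sigma(d^3)$. The range of $C$ spans $L$, so some allocation $w$ has $\bar C(w)$ off the line spanned by $\bar d^2$. Interchanging $i$ with $j$ and $d^1$ with $d^3$ if necessary, fix $\sigma_0$ with $\sigma(d^2)<\sigma_0<\sigma(C(w))$.

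Apply Lemma 2.1 to $d^1$ and $d^2$. For small $\varepsilon$ we have $\bar\Delta\ne0$ and $\sigma(\Delta)<\sigma_0$ on $Z_1\cup Z_2$, and the vectors $g_r=\int_{Z_r}\bar\Delta$ are independent. Put $u=v=w$ off $Z_1\cup Z_2$. If $Z_1$ and $Z_2$ have been shrunk enough, then
$$\bar b=\bar C(u)+\tfrac12(g_1+g_2)\quad\text{satisfies}\quad\sigma(\bar b)>\sigma_0 .$$
Complete $\bar b$ to a positive vector $b$ whose other entries exceed those of $C(v)$. Define the regular function
$$e(x,y)=2\lambda\cdot c(x,u(x))\,1_{\{y\ge u(x)\}}+\lambda\cdot\Delta(x)\,1_{\{y\ge v(x)\}} .$$
Then $e-\lambda\cdot c\le\lambda\cdot c(u)$. Equality holds at $u$ and at $v$, and only where $\bar c$ equals $\bar c(u)$ or $\bar c(v)$.

For $t$ near $1$, some splice of $u$ and $v$ satisfies $C\le tb$ and $\bar C=t\bar b$. It attains the upper bound $\lambda\cdot C(u)+t\lambda\cdot b$ for $E$. Every maximizer $q$ therefore has $\bar C(q)=t\bar b$ and $\bar c(q)\in\{\bar c(u),\bar c(v)\}$ pointwise. Nested maximizers at times $s<t$ near $1$ would give $(t-s)\bar b=\int_W\bar\Delta$ for some $W\subset Z_1\cup Z_2$. This forces $\sigma(\bar b)<\sigma_0$, so $b$ is not uniform.

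(ii)⇒(iii). The case $|J|=1$ is clear. Suppose that the rays for $J$ are generated by independent vectors $u^1,\dots,u^n$, and add a constraint $j$. Each new ray is generated by $(0,1)$ or by some $(u^r,s)$. By (ii), each $r$ occurs with one value $s_r$ or with two values $s_r<s_r'$. In the latter case call $r$ split.

Let $r$ be split and let $u^r_i>0$. The two permitted values of $d_j/d_i$ are then $s_r/u^r_i$ and $s_r'/u^r_i$. Both are finite, so $(0,1)$ does not occur. If $l$ is also split, then $u^l_i>0$ for the same reason, and comparing the larger ratios gives $s_l'/u^l_i=s'_r/u^r_i$. By symmetry $u^l$ and $u^r$ have the same support. They are therefore proportional, so $l=r$.

Thus there is at most one ray besides those of the vectors $(u^r,s_r)$. Modulo these vectors, its generator is a nonzero multiple of $(0,1)$. The new rays are therefore independent.

(iii)⇒(i). By Lemma 2.2, $c$ is of finite type. For $z\in\Pi$, the vector $b_J=A_{JS}z_S$ has nonnegative coordinates along the independent rays of (iii). A basic point uses at most one column from each ray, so it is nonnegative. Theorem 4.3 applies.

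(iii)⇒(iv). The interior point makes $A$ square and invertible. Column $j$ of $A^{-1}$ spans the kernel of $A$ with row $j$ deleted. By (iii), that matrix has a zero column or two positively proportional columns. So each column of $A^{-1}$ has at most one positive and at most one negative entry. The last paragraph of the proof of Corollary 3.3 now gives (iv).

(iv)⇒(ii). Since $A=I+AP$, the column $a^r$ is the $r$th unit vector plus $\gamma_ra^{f(r)}$, for some $\gamma_r\ge0$ and some index $f(r)$. If the sequence $r,f(r),f(f(r)),\dots$ reaches $\{i,j\}$, then $\bar a^r$ is a nonnegative multiple of $\bar a^i$ or $\bar a^j$. Otherwise $\bar a^r=0$, because $A=\sum_nP^n$. ∎

*Example* 4.5. Caps on the effort spent in several regions satisfy (ii) of Theorem 4.4 when any two regions are nested or disjoint. Condition (iv) also allows cycles. Taking $P$ to be half a cyclic permutation matrix gives the directions of
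$$(4,2,1),\qquad(1,4,2),\qquad(2,1,4).$$
Here every kind of effort uses every resource, yet every positive $b$ is uniform.

The matrix $A_2$ of Example 3.5 gives Koopman's property but violates (ii). Among the vectors $b=A_2z$ with $z$ positive, only the multiples of $(1,1,1)$ are uniform. Indeed, if $b_1\ne b_2$, perturb $z$ so that exactly the first two rows remain tight. Expressing $(b_1,b_2)$ by $(1,1)$ and the appropriate one of $(3,1)$ and $(1,3)$ then gives a basic point with a negative entry. The other pairs of rows are symmetric. For $b=(1,1,1)$, condition (B) is immediate when one row or all three are tight. When two are tight, the only possible basic points are permutations of $(\frac14,\frac14,0)$ and $(0,0,1)$.
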